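\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Law}{\mathcal L}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Ot}{\widetilde O}

\title{Accelerated Sampling from Non-smooth Composite Potentials\\ without a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a density proportional to $\exp(-f-g)$ on $\R^d$, where $f$ is smooth and strongly convex with condition number $\kappa$, and $g$ is convex and non-smooth. We give an algorithm that reaches TV distance $\varepsilon$ from a cold start with
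$\Ot(\kappa^{1/2}d^{1/4}+\kappa^{3/5}d^{1/5})$
expected queries to $f$ and its gradient. The dependence on $1/\varepsilon$ is polylogarithmic. Mou, Flammarion, Wainwright and Bartlett obtained $\Ot(\kappa^2d)$ for this problem, and the best published bound is $\Ot(\kappa\sqrt d)$. For $\kappa\le\sqrt d$, our bound is the square root of the latter. If $f$ is $\mu$-strongly convex and $g$ is $M$-Lipschitz, the algorithm makes a like number of calls to the two standard proximal oracles of $g$, plus $\Ot(M^2/\mu)$ further evaluations of its proximity operator. The method uses small velocity jumps that create almost no relative entropy, even far from equilibrium.
\end{abstract}

\section{Introduction}

Sparsity priors and hard constraints lead to posterior distributions whose log density is not differentiable. Such a posterior $\Pi$ typically has a density of the form
\begin{align}\label{eq:target}
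\frac{d\Pi}{dx}\propto\exp\big(-f(x)-g(x)\big),
\end{align}
where $f$ is a smooth negative log likelihood and $g$ is a convex penalty. The two terms have different costs. A gradient of $f$ takes a pass through the data, whereas $g$ is given by a formula. The number of queries to $f$ is therefore our main measure of complexity.

For minimizing $f+g$, accelerated proximal methods need $\Ot(\sqrt\kappa)$ gradients of $f$, whatever the convex function $g$ may be~\cite{Nes}. The guarantees for sampling are much weaker. Mou, Flammarion, Wainwright and Bartlett~\cite{MFWB} introduced a sampling version of the proximity operator and proved a mixing time of $\Ot(\kappa^2d)$ for $O(\sqrt d)$-Lipschitz penalties. Later work lowered the cost to $\Ot(\kappa d)$~\cite{LST} and then to $\Ot(\kappa\sqrt d)$~\cite{LC}. All three algorithms move diffusively, and none of the bounds is sublinear in $\kappa$.

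Here we show that $\Ot(N)$ queries suffice, where
\begin{align}\label{eq:N}
N:=\kappa^{1/2}d^{1/4}+\kappa^{3/5}d^{1/5}.
\end{align}
This lowers the exponents of both $\kappa$ and $d$. No warm start is assumed, and the bound does not depend on $g$. The price is extra work on the known function $g$, which we count separately. For non-convex $f$ under a log-Sobolev inequality, as considered in~\cite{MFWB}, we obtain dimension dependence $d^{1/4}$.

\subsection{Related work}

\paragraph{Composite sampling:}
Lee, Shen and Tian~\cite{LST} introduced the proximal sampler, which alternately adds Gaussian noise to the current point and samples from the resulting posterior. Chen et al.~\cite{CCSW} analyzed it under functional inequalities. Implementations with dimension dependence $\sqrt d$ are due to Fan, Yuan and Chen~\cite{FYC} for semi-smooth potentials, and to Liu and Chewi~\cite{LC} for general convex $g$. The subroutine in our appendix is a variant of these implementations.

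\paragraph{Acceleration for smooth potentials:}
For $g=0$, Chen, Chewi, Rakhlin and Zhang~\cite{CCRZ} obtain $\Ot(\kappa^{2/3}d^{1/3})$ queries. The works closest to ours are those of Chen, Chewi, Lu and Zhang~\cite{CCLZ} and of Yuan, Guo and Chen~\cite{YGC}. Both obtain $\Ot(\kappa^{1/2}d^{1/4})$ queries for $g=0$ from a warm start, by $L^2$ arguments. From a cold start, the bound in~\cite{YGC} is $\Ot(\kappa^{6/7}d^{1/4})$. We take three ingredients from these two papers: reflection of the auxiliary variable, a harmonic half-turn of the position, and a gradient frozen at an independent reference point. Our jump rule and convergence analysis are different, and~\eqref{eq:N} improves these cold-start bounds even for $g=0$. For well-conditioned smooth potentials, subpolynomial dependence on $d$ is possible~\cite{OAI}; see also~\cite{Guo}. We do not improve on that result.

\paragraph{Jump processes and entropy methods:}
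Monmarch\'e, Rousset and Zitt~\cite{MRZ} showed how to imitate a force by small velocity jumps that preserve the target exactly. We use this idea, but give up exact invariance so that the jump rate is bounded independently of the velocity. Lu~\cite{Lu} proved accelerated entropy decay for the underdamped Langevin diffusion through the second time derivative of the squared Wasserstein distance; see~\cite{MSWW,MW} for related results on other kinetic samplers. Our Lemma~\ref{lem:two} rests on the same idea. Where Lu uses a stress estimate for Brenier maps, we use a recursion over scales.

\paragraph{Basic definitions and notation:}
We write $|\cdot|$ for the Euclidean norm, $\Law(X)$ for the law of $X$, and $\gamma$ for the standard Gaussian law on $\R^d$. The symbols $d_{\mathrm{TV}}$, $D_{\mathrm{KL}}$ and $W_2$ denote total variation distance, Kullback--Leibler divergence and quadratic Wasserstein distance. The Bregman divergence of $f$ is $B_f(x',x):=f(x')-f(x)-\ip{\nabla f(x)}{x'-x}$. The letters $C,c$ denote positive universal constants that may change from line to line. We count oracle calls and assume exact real arithmetic.

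\section{A Reflected Sampler with Small Kicks}

In this section $f$ is $\mu$-strongly convex and $L$-smooth, $\kappa:=L/\mu$, and $g$ is convex and $M$-Lipschitz.

\subsection{Oracles and parameters}\label{sec:param}

By a \emph{quadratic of curvature $b$} we mean a function $Q(x)=\frac b2|x|^2+\text{affine}$, with $b\ge0$.

\begin{definition}[Oracles]
A \emph{gradient query} at $x$ returns $f(x)$ and $\nabla f(x)$. Given a quadratic $Q$ of positive curvature, the \emph{proximity operator} returns the minimizer of $g+Q$, and the \emph{proximal sampling oracle} returns a sample from the density proportional to $e^{-g-Q}$.
\end{definition}

The last oracle is that of~\cite{MFWB}, without the partition function. Fix $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C_0$, and set
\[
\ell:=C_0\log(2d\kappa/\varepsilon),\qquad \zeta:=e^{-\ell}.
\]
A dilation of $\R^d$ changes neither $\kappa$ nor $M^2/\mu$. We dilate so that
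\begin{align}\label{eq:scale}
L=\ell^{-3}\min\big\{d^{-1/2},\,(\kappa d^2)^{-1/5}\big\},\qquad\text{and hence}\qquad \mu^{-1/2}\le\ell^{3/2}N .
\end{align}
For large $C_0$, any fixed power of $\zeta$ is smaller than any fixed power of $\mu\varepsilon/(d\ell)$. We use this without further comment. The two kick sizes are
\[
s_1:=L\sqrt d,\qquad s_2:=\frac{\sqrt\mu}{20\ell(M+\sqrt\mu)} .
\]
With $\theta_i:=6\ell s_i$, these choices give
\begin{align}\label{eq:par}
s_i\le\frac1{20\ell},\qquad \theta_1\le\frac1{32},\qquad \theta_1^2L\le\sqrt\mu,\qquad \theta_2M\le\sqrt\mu .
\end{align}
The third inequality holds because $\theta_1^4L^2/\mu=6^4\ell^4L^5d^2\kappa\le6^4\ell^{-11}$.

Let $\bar g$ be the Moreau envelope of $g$ with parameter $\zeta/M^2$. It is convex and $M$-Lipschitz, and $0\le g-\bar g\le\zeta/2$. Its gradient is Lipschitz and costs one call to the proximity operator. The Lipschitz constant of $\nabla\bar g$ enters none of our bounds. For a quadratic $Q$ of curvature $b$, define
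\[
U:=f+\bar g+Q,\qquad \lambda:=\mu+b,\qquad \Pi_Q\propto e^{-U},\qquad \nu_y\propto e^{-U-|\cdot-y|^2/2}.
\]
Then $U$ is $\lambda$-strongly convex. If $X\sim\Pi_Q$ and $Y-X\sim\gamma$ is independent of $X$, then $\nu_y$ is the law of $X$ given $Y=y$. Appendix~\ref{app:local} shows how to sample $\Pi_Q$ cheaply, with negligible error, when $b\ge1/2$. We call this a \emph{local draw}. In particular, a sample from $\nu_y$ is a local draw.

\subsection{Small kicks}

Let $\chi(t)$ be the projection of $t\in\R$ onto $[-\ell,\ell]$. For $s\le1/(20\ell)$, set $h(t):=1/s-\chi(t)$.

\begin{definition}[Kicks of size $s$ for a vector field $r$]\label{def:kick}
At a state $(x,v)$ with $r(x)\neq0$, let $p:=\ip{v}{r(x)}/|r(x)|$. A kick replaces this component of $v$ by a new value $p'$ and changes nothing else. There are two kinds.
\begin{enumerate}
\item[(a)] At rate $|r(x)|/s$, draw $p'<p$ with density $h(p')\exp\big(-\int_{p'}^ph\big)$.
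\item[(b)] If $|p|\le2\ell$, then at rate $2s|r(x)|$, draw $p'$ from $\mathcal N(0,1)$ conditioned on $[-2\ell,2\ell]$.
\end{enumerate}
\end{definition}

A kick of kind (a) lowers $p$ by about $s$, so these kicks imitate the force $-r$. The truncation in $\chi$ creates some entropy, and the kicks of kind (b) remove it.

\subsection{Half-turns, sweeps and cycles}

\begin{algo}[$\mathsf{HalfTurn}(Q,y,x)$]
Draw a reference point $a\sim\nu_y$ and a velocity $v_0\sim\gamma$ independently, and set $x_0=x$. For $t\in[0,\pi]$, follow the linear flow
\begin{align}\label{eq:flow}
\dot x_t=v_t,\qquad \dot v_t=-(x_t-y)-\nabla Q(x_t)-\nabla f(a),
\end{align}
with kicks of size $s_1$ for $r_1:=\nabla f-\nabla f(a)$ and kicks of size $s_2$ for $r_2:=\nabla\bar g$. At time $\pi/2$, replace the position by a fresh draw from $\nu_y$ and keep the velocity. Return $x_\pi$.
\end{algo}

The kicks are simulated exactly by Poisson thinning. Candidate times for $r_1$ have intensity $2L|x_t-a|/s_1$, and each costs one gradient query. Candidate times for $r_2$ have intensity $2M/s_2$, and each costs one call to the proximity operator.

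\begin{algo}[$\mathsf{Sweep}(Q,x)$]
Let $T:=\lceil13/\sqrt\lambda\rceil$, set $X_0=x$, and draw $Y_0\sim\mathcal N(x,I)$. For $0\le k<T$, set
\[
X_{k+1}=\mathsf{HalfTurn}(Q,Y_k,X_k),\qquad Y_{k+1}=2X_{k+1}-Y_k .
\]
Draw $n\in\{1,\dots,T-1\}$ with probability proportional to $\sin(\pi n/T)$, and draw $\widetilde X_n\sim\nu_{Y_n}$. Return one of $X_n$, $X_{n+1}$, $\widetilde X_n$, chosen uniformly.
\end{algo}

\begin{algo}[$\mathsf{Cycle}(Q,x)$]
If $\lambda\ge1$, return a local draw from $\Pi_Q$. Otherwise perform the following round twice and return $x$. Here $m$ is a universal constant, fixed in the proof of Lemma~\ref{lem:cycle}.
\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\dots,m\}$ and repeat $x\leftarrow\mathsf{Sweep}(Q,x)$ a total of $i$ times.
\item Draw $y\sim\mathcal N\big(x,\frac1{15\lambda}I\big)$ and set $x\leftarrow\mathsf{Cycle}\big(Q+\frac{15\lambda}2|\cdot-y|^2,\,x\big)$.
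\end{enumerate}
\end{algo}

\begin{algo}[Main sampler]\label{alg:main}
Use the accelerated proximal gradient method~\cite{Nes} to find $\hat x$ within distance $1$ of the minimizer of $f+g$. Take a local draw $x$ from $\Pi_Q$ with $Q=\frac12|\cdot-\hat x|^2$. Repeat $x\leftarrow\mathsf{Cycle}(0,x)$ a total of $\lceil\ell\rceil$ times, and return $x$. Stop early if the query budget of Section~\ref{sec:finish} is exceeded.
\end{algo}

\section{Main results}

\subsection{Statement of the main result}

\begin{assumption}[Smooth and strongly convex function $f$]\label{as:f}
The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz. We are given $x_{\rm in}$ and $R$ with $|x_{\rm in}-x_*|\le R$, where $x_*$ minimizes $f+g$.
\end{assumption}

\begin{assumption}[Convex and Lipschitz function $g$]\label{as:g}
The function $g$ is convex and $M$-Lipschitz, for some $M>0$.
\end{assumption}

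The notation $\Ot$ hides powers of the logarithms of $d$, $\kappa$, $1/\varepsilon$ and $2+\mu R^2$. It hides no dependence on $M$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:g}, the output $X$ of Algorithm~\ref{alg:main} satisfies $d_{\mathrm{TV}}(\Law(X),\Pi)\le\varepsilon$. The expected number of gradient queries and of calls to the proximal sampling oracle is
\[
\Ot(N)=\Ot\big(\kappa^{1/2}d^{1/4}+\kappa^{3/5}d^{1/5}\big).
\]
The expected number of calls to the proximity operator is $\Ot(N+M^2/\mu)$.
\end{theorem}

For $\kappa=d$, for example, the theorem gives $\Ot(d^{4/5})$ gradient queries, compared with $\Ot(d^3)$ in~\cite{MFWB} and $\Ot(d^{3/2})$ in~\cite{LC}. If $M^2/\mu=O(d)$ and $\kappa\ge\sqrt d$, then even the total over all three oracles is $\Ot(\kappa\sqrt d)$. For smaller $\kappa$, our algorithm may call the oracles of $g$ more often than that of~\cite{LC}.

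Each of the two assumptions can be relaxed.

\begin{corollary}[Any convex $g$]\label{cor:any}
Let Assumption~\ref{as:f} hold, and let $g:\R^d\to\R\cup\{\infty\}$ be a known closed convex function whose domain has non-empty interior. If computations involving only $g$ are not counted, then $\Pi$ can be sampled to TV distance $\varepsilon$ with $\Ot(N)$ expected gradient queries.
\end{corollary}

\begin{corollary}[Non-convex $f$]\label{cor:lsi}
Let $\nabla f$ be $L$-Lipschitz, let Assumption~\ref{as:g} hold, and let $\Pi$ satisfy the log-Sobolev inequality $\KL\rho\Pi\le\frac1{2\lambda_*}\E_\rho|\nabla\log\frac{d\rho}{d\Pi}|^2$. Set $\kappa:=1+L/\lambda_*$. From any point $x_{\rm in}$, one can sample $\Pi$ to TV distance $\varepsilon$ with $\Ot(\kappa d^{1/4})$ expected calls to each oracle, plus $\Ot(\kappa M^2/L)$ calls to the proximity operator. Here $\Ot$ hides powers of the logarithms of $d$, $\kappa$, $1/\varepsilon$ and $2+(|\nabla f(x_{\rm in})|^2+M^2)/\lambda_*$.
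\end{corollary}

\subsection{Examples}

\paragraph{$\ell_1$-regularization:}
Let $f$ be a strongly convex regression loss with $n$ observations, and let $g(x)=\alpha\sum_j|x_j|$, so that $M=\alpha\sqrt d$. A gradient query takes $O(nd)$ operations. Each oracle for $g$ splits into $d$ scalar problems~\cite{MFWB}. The work spent in oracle calls is therefore $\Ot(ndN+\alpha^2d^2/\mu)$, compared with $\Ot(n\kappa d^{3/2})$ for~\cite{LC}.

\paragraph{Constraints:}
Corollary~\ref{cor:any} covers the indicator of a known convex body. The number of gradient queries does not depend on its shape.

\subsection{Proof Overview}

The proof rests on two facts about one half-turn. In this subsection, and until Section~\ref{sec:finish}, local draws are treated as exact and are charged the cost given in Lemma~\ref{lem:local}. Fix $Q$ with $\lambda\le1$. Let the input of $\mathsf{HalfTurn}(Q,y,\cdot)$ have law $\rho$, let the output have law $\rho^+$, and assume that $D:=\KL\rho{\nu_y}$ is finite.

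\subsubsection{Fact 1: A half-turn is cheap and creates almost no entropy}

\begin{lemma}\label{lem:ent}
For every $t\in[0,\pi]$,
\[
\E_a\KL{\Law(x_t,v_t\mid a)}{\nu_y\otimes\gamma}\le D+\zeta(1+D).
\]
The half-turn makes $O(\ell^2(1+D/d))$ expected calls to each oracle, plus $O(M/s_2)$ calls to the proximity operator.
\end{lemma}

A cold start has $D=\Ot(d)$, so the number of gradient queries per half-turn is polylogarithmic from the beginning.

\subsubsection{Fact 2: A half-turn acts like a reflection}

\begin{lemma}\label{lem:two}
For every $y'\in\R^d$,
\[
W_2^2(\rho,\nu_{y'})+W_2^2(\rho^+,\nu_{y'})\le\Big(2-\frac\lambda{16}\Big)|y-y'|^2+C(D+\zeta).
\]
\end{lemma}

Each term on the left may exceed $|y-y'|^2$ by an amount of order $|y-y'|\sqrt D$. The lemma says that these two excesses cancel. This gives a second-order difference inequality for the Wasserstein distance along a sweep, whose time scale is $\lambda^{-1/2}$. The recursive call in $\mathsf{Cycle}$ then turns a Wasserstein bound into a KL bound. It works on a problem that is sixteen times more strongly convex, so its cost is four times smaller.

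\section{Proofs}

Section~\ref{sec:thm} derives the main results from the two facts. Sections~\ref{sec:ent} and~\ref{sec:two} prove the facts.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

\subsubsection{Some known results}

We freely use the chain rule and data processing inequality for $D_{\mathrm{KL}}$, Pinsker's inequality, and the joint convexity of $D_{\mathrm{KL}}$ and $W_2^2$. We also need the following.
\begin{enumerate}
\item[(K1)] Let $\nu$ be $\lambda$-strongly log-concave with mode $\bar x$. Then $W_2^2(\rho,\nu)\le\frac2\lambda\KL\rho\nu$, $\mathrm{Var}_\nu\psi\le\frac1\lambda\E_\nu|\nabla\psi|^2$ and $\E_\nu|X-\bar x|^2\le d/\lambda$. Every $1$-Lipschitz function is sub-Gaussian under $\nu$ with variance proxy $1/\lambda$. See~\cite{BGL,Che}.
\item[(K2)] $\KL{\rho*\mathcal N(0,\eta I)}{\nu*\mathcal N(0,\eta I)}\le W_2^2(\rho,\nu)/(2\eta)$. This follows from joint convexity.
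\item[(K3)] (Caffarelli~\cite{Caf}; see also~\cite{CP}.) Let $e^{-P}$ and $e^{-P'}$ be densities with finite second moments, where $\nabla^2P\preceq\sigma^{-2}I$ and $P'$ is $1$-strongly convex. Then the optimal transport map from the first to the second is $\sigma^{-1}$-Lipschitz.
\item[(K4)] Suppose that $x_t=x_0+\int_0^tv_\tau\,d\tau$, with bounded second moments, and that $\E|\E[v_t\mid x_t]|^2\le K$ for all $t$. Then $t\mapsto\Law(x_t)$ is $\sqrt K$-Lipschitz in $W_2$. Indeed, these laws solve the continuity equation with velocity field $\E[v_t\mid x_t]$; see~\cite[Theorem 8.3.1]{AGS}.
\end{enumerate}

\subsubsection{Analysis of a sweep}

\begin{lemma}\label{lem:sweep}
Let $\lambda\le1$. If the input of $\mathsf{Sweep}(Q,\cdot)$ has KL divergence $E$ from $\Pi_Q$, then the output law $\rho'$ satisfies
\[
\KL{\rho'}{\Pi_Q}+c\lambda W_2^2(\rho',\Pi_Q)\le E+\sqrt\zeta\,(1+E).
\]
\end{lemma}

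\begin{proof}
Let $\bar\Pi$ be the law of $(X,X+Z)$ for $(X,Z)\sim\Pi_Q\otimes\gamma$. The map $(x,y)\mapsto(x,2x-y)$ preserves $\bar\Pi$. By Lemma~\ref{lem:ent} and the chain rule, for all $k\le T$,
\begin{align}\label{eq:joint}
\KL{\Law(X_k,Y_k)}{\bar\Pi}\le(1+\zeta)^k(1+E)-1\le E':=E+2T\zeta(1+E).
\end{align}
Define
\begin{align*}
w^X_k&:=W_2^2(\Law(X_k),\Pi_Q),& D^X_k&:=\E\,\KL{\Law(X_k\mid Y_k)}{\nu_{Y_k}},\\
w^Y_k&:=W_2^2(\Law(Y_k),\Pi_Q*\gamma),& D^Y_k&:=\E\,\KL{\Law(Y_k-X_k\mid X_k)}{\gamma}.
\end{align*}
Couple $Y_k$ optimally with $Y'\sim\Pi_Q*\gamma$. Apply Lemma~\ref{lem:two} to $(y,y')=(Y_k,Y')$ and $\rho=\Law(X_k\mid Y_k)$, and take expectations. Since $\E\,\nu_{Y'}=\Pi_Q$, convexity gives
\begin{align}\label{eq:XY}
w^X_k+w^X_{k+1}\le(2-\lambda/16)\,w^Y_k+C(D^X_k+\zeta).
\end{align}
The same argument with $\rho=\nu_{Y_k}$ gives $W_2^2(\Law(\widetilde X_k),\Pi_Q)\le2w^Y_k+C\zeta$.

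For $k\ge1$, let $P:=Y_k-X_k$, so that $Y_{k-1}=X_k-P$. Couple $X_k$ optimally with $X'\sim\Pi_Q$, conditionally independently of $P$ given $X_k$. By (K1) applied conditionally, there is $P'\sim\gamma$, independent of $(X_k,X')$, with $\E|P-P'|^2\le2D^Y_k$. Both $X'+P'$ and $X'-P'$ have law $\Pi_Q*\gamma$. The parallelogram identity therefore gives
\begin{align}\label{eq:YX}
w^Y_{k-1}+w^Y_k\le2w^X_k+4D^Y_k .
\end{align}
Put $G_n:=D^X_n+D^Y_n+D^Y_{n+1}+\zeta$. Adding~\eqref{eq:YX} for $k=n$ and $k=n+1$, and then using~\eqref{eq:XY}, yields
\[
w^Y_{n-1}-2w^Y_n+w^Y_{n+1}\le-\frac\lambda8w^Y_n+CG_n,\qquad1\le n<T .
\]
Average over $n$ with weights proportional to $\sin(\pi n/T)$, and denote averages by a bar. Summation by parts leaves non-negative boundary terms, so the left side averages to at least $-(\pi/T)^2\bar w^Y\ge-\frac\lambda{16}\bar w^Y$. Hence $\lambda\bar w^Y\le C\bar G$. By convexity and~\eqref{eq:XY},
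\[
\lambda W_2^2(\rho',\Pi_Q)\le C\lambda(\bar w^Y+\bar G)\le C\bar G .
\]
By~\eqref{eq:joint} and the chain rule, the divergences of $X_n$, $X_{n+1}$ and $\widetilde X_n$ from $\Pi_Q$ are at most $E'-D^Y_n$, $E'-D^Y_{n+1}$ and $E'-D^X_n$, respectively. Thus $\KL{\rho'}{\Pi_Q}\le E'+\zeta-\bar G/3$. Combining the last two bounds proves the claim.
\end{proof}

\subsubsection{Analysis of a cycle}

\begin{lemma}\label{lem:cycle}
If the input of $\mathsf{Cycle}(Q,\cdot)$ has KL divergence $E$ from $\Pi_Q$, then the output has divergence at most $E/4+\zeta^{1/4}/\lambda$. For $\lambda\le16$, the call performs $O(\lambda^{-1/2})$ half-turns and local draws. Apart from the kicks for $r_2$, it makes $O(\ell^2\lambda^{-1/2}(1+E/d))$ expected oracle calls.
\end{lemma}

\begin{proof}
We use induction on the depth of the recursion. For $\lambda\ge1$ the output is exact, and the cost follows from Lemma~\ref{lem:local} and (K1).

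Let $\lambda<1$, and consider one round whose input has divergence $E$. Let $\bar\rho$ be the law after step 1. Summing Lemma~\ref{lem:sweep} over $m$ consecutive sweeps and using convexity, we obtain
\[
\KL{\bar\rho}{\Pi_Q}\le E'':=E+2m\sqrt\zeta(1+E),\qquad \lambda W_2^2(\bar\rho,\Pi_Q)\le\frac{E''}{cm}.
\]
Fix $m\ge60/c$. By (K2), the law of $y$ in step 2 has divergence at most $E''/8$ from $\Pi_Q*\mathcal N(0,\frac1{15\lambda}I)$.

The target of the recursive call is the conditional law of $x$ given $y$ that would arise from $x\sim\Pi_Q$. Its strong convexity parameter is $16\lambda$. By the chain rule, the actual conditional law of $x$ given $y$ has mean divergence at most $E''$ from this target. The induction hypothesis and the chain rule bound the divergence after the round by
\[
\frac{E''}8+\frac{E''}4+\frac{\zeta^{1/4}}{16\lambda}\le\frac E2+\frac{\zeta^{1/4}}{2\lambda}.
\]
Two rounds give the first claim.

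The number $n(\lambda)$ of half-turns and local draws satisfies $n(\lambda)\le C\lambda^{-1/2}+2n(16\lambda)$. By~\eqref{eq:joint} and the bounds above, each half-turn and each recursive call in the two rounds starts from a conditional law with mean divergence at most $(3E+1)/2$. By Lemma~\ref{lem:ent}, the expected cost is therefore at most $q(\lambda)(1+E/d)$, where
$q(\lambda)\le C\ell^2\lambda^{-1/2}+3q(16\lambda)$.
Since $3<\sqrt{16}$, both recursions sum geometrically.
\end{proof}

\subsubsection{Initialization and completion of the proof}\label{sec:finish}

Finding $\hat x$ takes $\Ot(\sqrt\kappa)$ gradient queries and calls to the proximity operator. The mode $\bar x$ of $\Pi_0$ satisfies $|\bar x-x_*|^2\le\zeta/\mu\le1$, so $|\bar x-\hat x|\le2$. By (K1), the ball of radius $2\sqrt{d/\mu}$ around $\bar x$ has $\Pi_0$-mass at least $3/4$. Moving a point toward $\bar x$ does not decrease the density. Shrinking this ball by the factor $\sqrt\mu$ thus shows that the ball of radius $2\sqrt d$ has mass at least $\frac34\mu^{d/2}$. The initial divergence from $\Pi_0$ is consequently at most
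\[
-\log\E_{\Pi_0}e^{-|X-\hat x|^2/2}\le\tfrac d2\log\tfrac1\mu+\tfrac12(2\sqrt d+2)^2+1\le Cd\ell .
\]
By Lemma~\ref{lem:cycle}, it stays below $Cd\ell$ between cycles and ends below $4^{-\ell}Cd\ell+2\zeta^{1/4}/\mu\le\varepsilon^2/8$. Also $d_{\mathrm{TV}}(\Pi_0,\Pi)\le\zeta$. With exact local draws, the output is therefore within TV distance $\varepsilon/2$ of $\Pi$.

By Lemma~\ref{lem:cycle} and~\eqref{eq:scale}, the expected cost apart from the kicks for $r_2$ is $\Ot(\mu^{-1/2})=\Ot(N)$. Those kicks add $\Ot(\mu^{-1/2}M/s_2)=\Ot(1+M^2/\mu)$ calls to the proximity operator.

It remains to account for inexact local draws. There are at most $\zeta^{-1/2}$ of them. By Lemma~\ref{lem:local}, the actual run can be coupled with the exact run so that they agree with probability at least $1-2\sqrt\zeta$. Set the budget for each oracle to $\zeta^{-1/4}$ times the above bound on its expected count. By Markov's inequality, the exact run exceeds a budget with probability at most $3\zeta^{1/4}$. The total error is thus at most $\varepsilon/2+2\sqrt\zeta+3\zeta^{1/4}\le\varepsilon$. The event that the runs disagree increases each bound on the expected count by a factor of at most $1+2\zeta^{1/4}$. This proves Theorem~\ref{thm:main}. \qed

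\subsubsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
For $M\ge|\nabla f(x_{\rm in})|+LR$, let $g_M(x):=\inf_z\{g(z)+M|x-z|\}$. The vector $-\nabla f(x_*)$ is a subgradient of $g$ at $x_*$ and has norm at most $M$. Hence $g_M$ is finite, convex and $M$-Lipschitz, and $x_*$ minimizes $f+g_M$. Moreover $g_M\uparrow g$ as $M\to\infty$.

One query at $x_{\rm in}$ gives strongly convex quadratics $f_-\le f\le f_+$. The TV distance between $\Pi$ and the law proportional to $e^{-f-g_M}$ is at most
\[
\int e^{-f_-}\big(e^{-g_M}-e^{-g}\big)\Big/\int e^{-f_+-g}.
\]
This quantity needs no further queries, and it tends to zero by dominated convergence. Choose $M$ so that it is at most $\varepsilon/2$, and apply Theorem~\ref{thm:main} to $f+g_M$ with accuracy $\varepsilon/2$. The oracles for $g_M$ do not involve $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lsi}]
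Let $X_0\sim\mathcal N(x_{\rm in},I/L)$. The log-Sobolev inequality bounds its divergence from $\Pi$ by $\Delta:=C(|\nabla f(x_{\rm in})|^2+M^2+Ld)/\lambda_*$. The proximal sampler draws $Y_k\sim\mathcal N(X_k,\frac1{2L}I)$, and then draws $X_{k+1}$ from the density proportional to $\exp(-f-L|\cdot-Y_k|^2-g)$. By~\cite[Theorem 3]{CCSW},
\[
\KL{\Law(X_k)}\Pi\le\Delta\big(1+\lambda_*/(2L)\big)^{-2k}.
\]
Thus $n=\Ot(\kappa)$ steps give TV error $\varepsilon/3$.

The function $f+L|\cdot-Y_k|^2$ is $L$-strongly convex and $3L$-smooth. We implement each step by Theorem~\ref{thm:main}, started at $X_k$, with accuracy $\varepsilon/(3n)$. Let $R_k$ be the distance from $X_k$ to the mode of that step. A proximal gradient step is a contraction by a constant factor here, so its length determines $R_k$ up to a constant factor. In the exact chain, (K1) and the chain rule give $L\,\E R_k^2\le C(d+\Delta)$. We stop if the estimate of $LR_k^2$ exceeds $C(d+\Delta)n/\varepsilon$. For a large enough constant, this adds at most $\varepsilon/3$ to the error. Summing the costs of the $n$ steps proves the claim.
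\end{proof}

\subsection{Analysis of the entropy production}\label{sec:ent}

\subsubsection{The kicks in one dimension}

Divide the rates in Definition~\ref{def:kick} by $|r(x)|/s$. Let $\phi$ be the standard normal density, let $\phi_0$ be its normalized restriction to $J:=[-2\ell,2\ell]$, and let $I:=\{\ell/2\le|p|\le2\ell\}$. The forward rate densities $k$, and reverse rate densities $\tilde k$ that we use only in the analysis, are
\begin{align*}
k_{\rm a}(p,p')&=h(p')\,e^{-\int_{p'}^ph}\,\mathbf 1_{p'<p},&
\tilde k_{\rm a}(p',p)&=h(p')\,e^{-(p-p')/s}\,\mathbf 1_{p'<p},\\
k_{\rm b}(p,p')&=2s^2\,\mathbf 1_J(p)\,\phi_0(p'),&
\tilde k_{\rm b}(p',p)&=2s^2\,\mathbf 1_J(p')\,\phi_0(p)\,e^{\mathbf 1_I(p)} .
\end{align*}
With sums over $j\in\{{\rm a},{\rm b}\}$, define functions $\delta$ and $S$ by
\begin{align*}
-s\,(1+\delta(p))&:=\sum_j\int(p'-p)\,k_j(p,p')\,dp',\\
S(p)&:=sp+\sum_j\int\Big[\tilde k_j(p,p')-k_j(p,p')+k_j(p,p')\log\frac{\phi(p)k_j(p,p')}{\phi(p')\tilde k_j(p',p)}\Big]dp' .
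\end{align*}
The mean acceleration caused by the kicks for $r$ is then $-(1+\delta(p))\,r(x)$.

\begin{lemma}\label{lem:kick}
For all $p$, we have $|\delta(p)|\le6\ell s$ and $S(p)\le s^2\zeta^2$. Moreover $|\int\delta\phi|\le s\zeta$.
\end{lemma}

\begin{proof}
Let $s_\pm:=s/(1\mp s\ell)$ and $\omega(t):=t-\chi(t)$. The mean length of a kick of kind (a) is
\[
z(p)=\int_{-\infty}^pe^{-\int_t^ph}\,dt\in[s_-,s_+].
\]
We have $\delta(p)=z(p)/s-1+2sp\mathbf 1_J(p)$, which gives the first bound. Next, $z'=1-hz$. The Gaussian identity $\int z'\phi=\int pz\phi$ then gives $\int(z/s-1)\phi=-\int\omega z\phi$. This has absolute value at most $s_+\int|\omega|\phi\le s\zeta$. The last term of $\delta$ is odd, so the bound on $\int\delta\phi$ follows.

For kind (a), the total forward rate is $1$, the total reverse rate is $1-s\chi(p)$, and the logarithm equals $-\int_{p'}^p\omega$. Together with the term $sp$, these contribute
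\[
S_{\rm a}(p)=s\,\omega(p)-\int_{-\infty}^p\omega(t)\,e^{-\int_t^ph}\,dt .
\]
We bound this in three ranges.
\begin{itemize}
\item If $p=-\ell-q$ with $q\ge0$, then $S_{\rm a}(p)=-sq+s_-q+s_-^2=s_-(s_--s\ell q)$. This is at most $s^2$, and it is non-positive for $q\ge1/\ell$.
\item If $p>-\ell$, the range $t<-\ell$ contributes at most $s^2e^{-(p+\ell)/s_+}$. This is at most $s^2$, and at most $s^2e^{-\ell^2}$ for $p\ge-\ell/2$. For $p\le\ell$ there is no other contribution.
\item If $p=\ell+q$ with $q\ge0$, the remaining contribution is
\[
sq-\int_0^q(q-t)e^{-t/s_+}dt\le sq-s_+q+s_+^2=s_+(s_+-s\ell q).
\]
This is at most $2s^2$, and it is non-positive for $q\ge2/\ell$.
\end{itemize}
Hence $S_{\rm a}\le2s^2\mathbf 1_I+s^2e^{-\ell^2}$. For kind (b), the logarithm equals $-\mathbf 1_I(p)$, so the contribution to $S$ is
\[
2s^2(e-1)\mathbf 1_J(p)\int_I\phi_0-2s^2\mathbf 1_I(p).
\]
The terms in $\mathbf 1_I$ cancel, leaving $S\le Cs^2e^{-\ell^2/8}\le s^2\zeta^2$.
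\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:ent}}

The drift and the kick rates grow at most linearly in $(x,v,a)$, and the kicks have bounded second moments. By localization and the inequalities of Doob and Gr\"onwall, $\E\sup_t(|x_t|^2+|v_t|^2)$ is finite, and so is the expected number of kicks.

Fix $a$, and consider first the interval $[0,t]$ with $t\le\pi/2$, before the position is redrawn. Let $H(x,v):=U(x)+\frac12|x-y|^2+\frac12|v|^2$, so that $\nu_y\otimes\gamma\propto e^{-H}$. Along the flow~\eqref{eq:flow} we have $\dot H=\ip{r_1+r_2}v$. Let $\Lambda$ and $\tilde\Lambda$ be the total forward and reverse kick rates, including the factors $|r_i|/s_i$. Define
\[
A:=\int_0^t\big(\ip{r_1+r_2}{v}+\tilde\Lambda-\Lambda\big)\,d\tau+\sum_{\text{kicks}}\log\frac{\phi(p)\,k_j(p,p')}{\phi(p')\,\tilde k_j(p',p)} .
\]

Fix the number, times and types of the kicks. A trajectory is determined by its initial state and the values $p'$ after the kicks. It is also determined by its final state and the values $p$ before the kicks. The change between these two sets of coordinates preserves Lebesgue measure. Indeed, the flow is divergence-free, and each kick exchanges $p'$ with one orthogonal coordinate of $v$ at fixed $x$.

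Under the initial law $\nu_y\otimes\gamma$, a trajectory has density proportional to
\[
e^{-H(x_0,v_0)}\,e^{-\int\Lambda}\prod\frac{|r_i|}{s_i}k_j(p,p').
\]
Multiplying by $e^{-A}$ turns this into
\[
e^{-H(x_t,v_t)}\,e^{-\int\tilde\Lambda}\prod\frac{|r_i|}{s_i}\tilde k_j(p',p).
\]
This is the density of a process that starts from $(x_t,v_t)\sim\nu_y\otimes\gamma$, follows the inverse flow, and jumps at the reverse rates. Summing over the numbers and types of kicks and integrating over their times gives, for bounded $\psi$,
\[
\E_{\nu_y\otimes\gamma}\,e^{\psi(x_t,v_t)-A}\le\int e^\psi\,d(\nu_y\otimes\gamma).
\]
The path law started from $\rho\otimes\gamma$ has divergence $D$ from the path law started from $\nu_y\otimes\gamma$. Apply the Donsker--Varadhan inequality to $\psi-A$, and take the supremum over $\psi$. This yields
\[
\KL{\Law(x_t,v_t\mid a)}{\nu_y\otimes\gamma}\le D+\E[A\mid a].
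\]
The moment bound above makes $A$ integrable. Replacing the sum over kicks by its compensator and using Lemma~\ref{lem:kick}, we find
\[
\E A=\sum_{i=1}^2\E\int_0^t\frac{|r_i|}{s_i}S_i(p_i)\,d\tau\le\zeta^2\int_0^t\big(s_1L\,\E|x_\tau-a|+s_2M\big)d\tau ,
\]
where $S_i$ and $p_i$ refer to the kicks for $r_i$.

Let $D_t$ be the left side in Lemma~\ref{lem:ent}. By the last two displays, $\sup_tD_t$ is finite. By (K1), $\E|x_t-a|\le2\sqrt d+\sqrt{2D_t}$. Hence $\sup_tD_t\le D+C\zeta^2(1+\sup_tD_t)$ on the first half of the time interval. Redrawing the position preserves $\nu_y\otimes\gamma$, so it does not increase $D_t$. The same argument applies on $[\pi/2,\pi]$, and the entropy bound follows.

The candidate times for $r_1$ have mean intensity $2\E|x_t-a|/\sqrt d\le C(1+D/d)$, and those for $r_2$ have intensity $2M/s_2$. The two local draws start from the current position, whose mean distance from the mode is at most $C\sqrt{d+D}$. Lemma~\ref{lem:local} now gives the stated cost. \qed

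\subsection{The reflection inequality}\label{sec:two}

We now prove Lemma~\ref{lem:two}. Write $\nu:=\nu_y$, $\nu':=\nu_{y'}$, $w:=y-y'$ and $K:=D+\zeta(1+D)$. Lemma~\ref{lem:ent}, the chain rule and (K1) give, for all $t$,
\begin{align}\label{eq:near}
W_2^2(\Law(x_t),\nu)\le2K,\qquad \E\,\KL{\Law(v_t\mid x_t,a)}\gamma\le K .
\end{align}
Let $\bar\delta_i:=\E[\delta_i(p_i)\mid x_t,a]$. By Lemma~\ref{lem:kick} and Pinsker's inequality,
\begin{align}\label{eq:delta}
|\bar\delta_i|\le\theta_i,\qquad \E\,\bar\delta_i^2\le C\theta_i^2K .
\end{align}
Given $(x_t,a)$, the mean acceleration of the process is
\begin{align}\label{eq:acc}
-\nabla U(x_t)-(x_t-y)-F,\qquad F:=\bar\delta_1r_1(x_t)+\bar\delta_2r_2(x_t).
\end{align}
The error $F$ will be controlled by the non-negative quantities
\[
\beta(x):=B_f(x-w,x),\qquad \beta_t:=\E\beta(x_t),\qquad \bar\beta:=\E_\nu\beta .
\]

To have a Lipschitz transport map, we add a little noise. Let $Z\sim\gamma$ be independent of the process, and set $\tilde x_t:=x_t+\sigma Z$. Below, $o(1)$ denotes terms that vanish as $\sigma\to0$, uniformly in $t$. Let $x'_t\sim\nu'$ be the image of $\tilde x_t$ under the optimal transport map, and let $\xi_t:=\tilde x_t-x'_t$. The negative log density of $\tilde x_t$ has Hessian at most $\sigma^{-2}I$. By (K3), $\xi_t$ is a Lipschitz function of $\tilde x_t$. Define
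\[
u(t):=\tfrac12\E|\xi_t|^2-\tfrac12|w|^2,\qquad V(t):=\tfrac12\E|\xi_t-w|^2 .
\]
Then
\begin{align}\label{eq:uV}
u=V+\ip w{\E\xi_t-w}.
\end{align}
Translations preserve optimality, so $\sqrt{2V(t)}$ is the $W_2$ distance between $\Law(\tilde x_t)$ and the translate of $\nu'$ by $w$. It suffices to prove that
\begin{align}\label{eq:goal}
u(0)+u(\pi)\le CK-\frac\lambda{32}|w|^2+o(1).
\end{align}

\subsubsection{A differential inequality}

Fix $t\in(0,\pi)$ with $t\ne\pi/2$, and drop the index $t$ from $\xi$ and $x'$. Let
\[
\mathsf D^2u(t):=\limsup_{\tau\downarrow0}\frac{u(t+\tau)-2u(t)+u(t-\tau)}{\tau^2}.
\]
By~\eqref{eq:near} and (K1), applied conditionally on $\tilde x_t$, there is $v'\sim\gamma$ independent of $\tilde x_t$ with $\E|v_t-v'|^2\le2K$. Then $(x',v')\sim\nu'\otimes\gamma$. Starting from this pair, run the Hamiltonian flow with potential $U+\frac12|\cdot-y'|^2$ for times $\pm\tau$. The resulting positions $x'(\pm\tau)$ have law $\nu'$. Using them as couplings at times $t\pm\tau$ gives
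\[
u(t+\tau)-2u(t)+u(t-\tau)\le\E\ip\xi{\Delta_++\Delta_-}+\tfrac12\E|\Delta_+|^2+\tfrac12\E|\Delta_-|^2,
\]
where $\Delta_\pm:=(x_{t\pm\tau}-x_t)-(x'(\pm\tau)-x')$. As $\tau\to0$, we have the $L^2$ limits
\[
\frac{\Delta_\pm}\tau\to\pm(v_t-v'),\qquad \frac{x'(\tau)-2x'+x'(-\tau)}{\tau^2}\to-\nabla U(x')-(x'-y').
\]

The remaining increment is
\[
x_{t+\tau}-2x_t+x_{t-\tau}=\int_0^\tau(v_{t+\tau'}-v_{t-\tau'})\,d\tau',
\]
which has $L^2$ norm $O(\tau^{3/2})$. In its inner product with $\xi$, we may evaluate the Lipschitz function defining $\xi$ at $\tilde x_{t-\tau}$ in place of $\tilde x_t$. The error is $O(\tau^{5/2})$. After this change, the martingale part of $v$ contributes zero in expectation.

The drift of $v$ is continuous in $L^2$ at time $t$. Indeed, it has linear growth, the functions $\delta_i$ are bounded and continuous away from $\pm2\ell$, and $v_t$ has a conditional density by~\eqref{eq:near}. So the inner product, divided by $\tau^2$, converges in expectation to that of $\xi$ with~\eqref{eq:acc}. We conclude that
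\[
\mathsf D^2u\le2K-\E\ip\xi{\xi-w}-\Gamma-\E\ip\xi F+o(1),\qquad
\Gamma:=\E\ip{x_t-x'}{\nabla U(x_t)-\nabla U(x')}.
\]
By~\eqref{eq:uV}, $\E\ip\xi{\xi-w}=u+V$.

Next we bound $\Gamma$ from below. We have
\[
\Gamma=\E B_U(x',x_t)+\E B_U(x_t,x')\ge\E B_f(x',x_t)+\frac\lambda8\E|x_t-x'|^2 .
\]
Also $\E|\xi|^2\ge|w|^2/2-2V$. The function $B_f(\cdot,x)$ is non-negative and $L$-smooth, so the square of its gradient is at most $2LB_f(\cdot,x)$. It follows that
\[
\beta(x)\le2B_f(x',x)+L|x-w-x'|^2 .
\]
Since $\lambda\le1$ and $L\le1/4$, these bounds give $\Gamma\ge\beta_t/2+\lambda|w|^2/16-V/2-o(1)$. Therefore
\begin{align}\label{eq:ode1}
\mathsf D^2u+u\le2K-\frac V2-\frac{\beta_t}2-\frac\lambda{16}|w|^2+|\E\ip\xi F|+o(1).
\end{align}

\subsubsection{Bounding the error in the force}

Let $x^\circ\sim\nu$ be coupled with $x_t$ so that $\E|x_t-x^\circ|^2\le2K$. We split $\ip\xi F$ into three terms.

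\paragraph{The term $\ip{\xi-w}F$.}
Let $\bar x$ be the mode of $\nu$. Then $|x_t-a|\le2(\sqrt d+\ell)+\Xi$, where
\[
\Xi:=|x_t-x^\circ|+\big(|x^\circ-\bar x|-\sqrt d-\ell\big)_++\big(|a-\bar x|-\sqrt d-\ell\big)_+ .
\]
By (K1), $\E\,\Xi^2\le C(K+\zeta)\le CK$. Now~\eqref{eq:delta}, \eqref{eq:scale} and~\eqref{eq:par} give
\[
\E|F|^2\le CL^2\theta_1^2(d+\ell^2)K+CM^2\theta_2^2K\le CK .
\]
Hence $|\E\ip{\xi-w}F|\le V/4+CK$.

\paragraph{The term $\bar\delta_2\ip w{r_2}$.}
By~\eqref{eq:delta} and~\eqref{eq:par}, its expectation has absolute value at most
\[
CM\theta_2|w|\sqrt K\le C|w|\sqrt{\lambda K}\le\frac\lambda{32}|w|^2+CK .
\]

\paragraph{The term $\bar\delta_1\ip w{r_1}$.}
Let $\psi(x):=f(x)-f(x-w)$, so that $\ip w{\nabla f}=\beta+\psi$. Then
\[
\ip w{r_1(x_t)}=\big[\beta(x_t)-\beta(a)\big]+\big[\psi(x_t)-\psi(x^\circ)\big]+\big[\psi(x^\circ)-\psi(a)\big].
\]
The gradient of $\psi$ is $2L$-Lipschitz and satisfies $|\nabla\psi|^2\le2L\beta$. In particular, (K1) gives $\mathrm{Var}_\nu\psi\le2L\bar\beta$. We multiply each bracket by $\bar\delta_1$ and take expectations. For the first we use $\beta\ge0$, for the second a Taylor expansion at $x^\circ$, and for the third the Cauchy--Schwarz inequality with~\eqref{eq:delta}. The resulting bounds are
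\[
\theta_1(\beta_t+\bar\beta),\qquad \theta_1\big(2\sqrt{L\bar\beta K}+2LK\big),\qquad C\theta_1\sqrt{L\bar\beta K}.
\]
Their sum is at most $\theta_1\beta_t+2\theta_1\bar\beta+CK$.

\medskip
Substituting the three estimates into~\eqref{eq:ode1} yields
\begin{align}\label{eq:ode2}
\mathsf D^2u+u\le G(t):=CK-\frac{V(t)}4-\frac{\beta_t}4+2\theta_1\bar\beta-\frac\lambda{32}|w|^2+o(1).
\end{align}

\subsubsection{Integration over the half-turn}

Since $v'$ is centered and independent of $\tilde x_t$, we have $\E|\E[v_t\mid\tilde x_t]|^2\le2K$. By (K4), the curve $\Law(\tilde x_t)$ is $\sqrt{2K}$-Lipschitz in $W_2$ on each side of $\pi/2$. The same holds for $\Law(x_t)$. Thus $u$ is Lipschitz and $G$ is continuous on each side.

A continuous function with $\mathsf D^2\le0$ on an interval is concave. Hence~\eqref{eq:ode2} holds in the sense of distributions on each side, and $u$ has one-sided derivatives. Multiply~\eqref{eq:ode2} by $\sin t$ and integrate by parts twice on each side. This gives
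\begin{align}\label{eq:int}
u(0)+u(\pi)\le\int_0^\pi G(t)\sin t\,dt+u'(\tfrac\pi2+)-u'(\tfrac\pi2-).
\end{align}

We first bound the jump of $u'$. The last term in~\eqref{eq:uV} has derivative $\ip w{\E v_t}$, which does not jump at $\pi/2$. Let $n_0$ be the $W_2$ distance between $\nu$ and the translate of $\nu'$ by $w$. By~\eqref{eq:near},
\[
\big|\sqrt{2V(t)}-n_0\big|\le\sqrt{2K}+o(1)\qquad\text{for all }t .
\]
Together with $|V'|\le\sqrt{2V}\sqrt{2K}$, this gives
\begin{align}\label{eq:jump}
u'(\tfrac\pi2+)-u'(\tfrac\pi2-)-\int_0^\pi\frac V4\sin t\,dt
\le2\sqrt{2K}\big(n_0+\sqrt{2K}\big)-\frac{n_0^2}8+\frac K2+o(1)\le CK+o(1).
\end{align}

It remains to absorb the term $2\theta_1\bar\beta$, which comes from the reference point. The position redrawn at time $\pi/2$ has law $\nu$, and $\beta$ is $2L|w|$-Lipschitz. Hence
\[
\beta_{\pi/2+\tau}\ge\bar\beta-2L|w|\sqrt{2K}\,\tau,\qquad 0<\tau\le\pi/2 .
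\]
We use this for $\tau\le32\theta_1\le1$, where $\sin(\pi/2+\tau)\ge1/2$, and we use $\beta_t\ge0$ elsewhere. Since $\theta_1^2L\le\sqrt\lambda$ by~\eqref{eq:par}, we obtain
\begin{align}\label{eq:anchor}
\int_0^\pi\Big(2\theta_1\bar\beta-\frac{\beta_t}4\Big)\sin t\,dt\le C\theta_1^2L|w|\sqrt K\le\frac\lambda{32}|w|^2+CK .
\end{align}
The remaining terms of $G$ integrate to $CK-\lambda|w|^2/16+o(1)$. Combining~\eqref{eq:int}, \eqref{eq:jump} and~\eqref{eq:anchor} proves~\eqref{eq:goal}. Letting $\sigma\to0$ and using $K\le2(D+\zeta)$ completes the proof of Lemma~\ref{lem:two}. \qed

\section{Conclusion}

Composite strongly log-concave distributions can be sampled to high accuracy, from a cold start, with $\Ot(\kappa^{1/2}d^{1/4}+\kappa^{3/5}d^{1/5})$ gradient queries. For $\kappa\le\sqrt d$ this matches the warm-start bound of~\cite{CCLZ,YGC} for smooth potentials.

We do not claim that the bound is optimal. Its second term comes only from the condition $\theta_1^2L\le\sqrt\mu$ used in~\eqref{eq:anchor}, and we do not know whether it can be removed. It would also be useful to reduce the $M^2/\mu$ calls to the proximity operator without increasing the number of gradient queries.

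\appendix
\section{Implementation of the local draws}\label{app:local}

The following approximate rejection sampler is in the spirit of~\cite{FYC,LC}. We use the scaling~\eqref{eq:scale}.

\begin{lemma}\label{lem:local}
Let $Q$ have curvature $b\ge1/2$, and let $\bar x$ be the mode of $\Pi_Q$. Given any point $x$, one can sample within TV distance $2\zeta$ of $\Pi_Q$ with at most $C(\ell^2+\log(2+|x-\bar x|))$ calls to each oracle.
\end{lemma}

\begin{proof}
The law proportional to $e^{-f-g-Q}$ is within TV distance $\zeta$ of $\Pi_Q$, and its mode is within distance $1$ of $\bar x$. It suffices to sample this law with error $\zeta$.

The map $\Psi(z):=\arg\min\{\ip{\nabla f(z)}\cdot+g+Q\}$ is $(L/b)$-Lipschitz, and its fixed point is the mode. Iterate it from $x$ until reaching $z$ with $|\Psi(z)-z|\le1$. This takes $O(\log(2+|x-\bar x|))$ steps. Define
\[
q\propto\exp\big(-\ip{\nabla f(z)}\cdot-g-Q\big),\qquad \Phi:=f-\ip{\nabla f(z)}\cdot .
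\]
The proximal sampling oracle samples $q$, and the desired law is proportional to $e^{-\Phi}q$. Draw $Z_0\sim q$. Then draw up to $\lceil\ell^2\rceil$ proposals $Z\sim q$, accepting each with probability $\min\{1,\frac12e^{\Phi(Z_0)-\Phi(Z)}\}$. Return the first accepted proposal, or $Z_0$ if there is none.

The law $q$ is $\frac12$-strongly log-concave with mode $\Psi(z)$. By (K1), the ball $\mathcal B$ of radius $\sqrt{2d}+\ell$ around $\Psi(z)$ has $q$-mass at least $1-e^{-\ell^2/4}$. On this ball, $|\nabla\Phi|\le L(\sqrt{2d}+\ell+1)\le1/(4\ell)$.

Let $\tilde\Phi$ be the supremum of the tangent planes of the convex function $\Phi$ at points of $\mathcal B$. It is $1/(4\ell)$-Lipschitz, it equals $\Phi$ on $\mathcal B$, and it is at most $\Phi$ everywhere. Add the same constant to both functions so that $\E_q\tilde\Phi=0$. By (K1), the set $\mathcal G:=\mathcal B\cap\{|\tilde\Phi|\le1/4\}$ satisfies $q(\mathcal G^c)\le3e^{-\ell^2/4}$. Moreover,
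\[
\int_{\mathcal G^c}e^{-\Phi}dq\le q(\mathcal G^c)^{1/2}\big(\E_qe^{-2\tilde\Phi}\big)^{1/2}\le Ce^{-\ell^2/8}.
\]
Thus the desired law also gives $\mathcal G^c$ mass at most $Ce^{-\ell^2/8}$.

If $Z_0\in\mathcal G$, the acceptance probability on $\mathcal G$ is proportional to $e^{-\Phi}$ and lies in $[0.3,1]$. Conditioned on being accepted and lying in $\mathcal G$, a proposal therefore has exactly the desired law restricted to $\mathcal G$. The exceptional events are that $Z_0\notin\mathcal G$, that no proposal is accepted, or that the accepted proposal lies outside $\mathcal G$. Their total probability is at most $Ce^{-\ell^2/8}$. The TV error is therefore at most $Ce^{-\ell^2/8}\le\zeta$.
\end{proof}

\end{document}
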